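\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{One-shot learning of an inhibitory Willshaw familiarity memory requires storage exponential in its synaptic capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inhibitory Willshaw network recognises a diverging number of patterns per functional synapse. It gets there by starting fully connected and pruning almost everything. We ask how much of this capacity survives when each pattern is shown once and the learner, whose computations are unrestricted, may hold only $R$ bits per final synapse. For independent binomial patterns with $k=m^p$ of $m$ neurons active on average ($0<p<1$), no omission errors and a fixed commission error $\epsilon$, we find the optimum up to an additive constant. It is $2\ln\min(a,k)/\ln(1/\epsilon)$ patterns per synapse, where $a$ solves $R=a\ln m\,\ln(1+a/\ln m)$. Thus a network that never exceeds its final number of synapses, and has no other storage, reaches $\ln\ln m/\ln(1/\epsilon)$ and no more. Coming within a constant of the Willshaw capacity takes a constant fraction of the storage needed to record all patterns verbatim. We also prove an upper bound with the same leading term for large $R$ that allows omission errors, binary synapses of both signs and any threshold, at pattern loads up to a polylogarithmic factor above the Willshaw load.
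\end{abstract}

\section{Introduction}
People can recognise thousands of pictures that they have seen only once \citep{Standing1973}. In network models of this ability, $M$ patterns are presented to $m$ neurons, and a later cue is declared familiar or novel by thresholding an energy function \citep{Bogacz2001}.

\citet{Sacramento2012} showed that the inhibitory Willshaw rule \citep{Willshaw1969,Knoblauch2010} solves the task with very few synapses. Every pair of neurons starts with an inhibitory synapse, which is removed the first time that the two fire together. A cue is familiar if it activates no surviving synapse. With $k$ active neurons per pattern and a commission error $\epsilon$, they obtained a synaptic capacity of
\begin{equation}\label{eq:SW}
\tilde C^S\approx\frac{2\ln k}{\ln(1/\epsilon)}
\end{equation}
bits per functional synapse, which grows without bound as $k\to\infty$.

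This measure counts the synapses that remain at the end. For $m=10^6$, $k=10^3$ and $\epsilon=0.01$, they are about one in $10^5$ of those present at the start. It is natural to ask whether the overgrowth is necessary. Could a network that prunes and regrows its synapses reach \eqref{eq:SW} while staying sparse throughout? More generally, how much must be stored \emph{during} learning to arrive at a given capacity?

For associative memory, \citet{Chechik1998} showed that overgrowth followed by pruning improves the performance of Hebbian synapses under a metabolic constraint. \citet{Knoblauch2014} obtained high capacities at low connectivity by combining synaptic turnover with rehearsal, which is unavailable for patterns seen once. Both studies analyse particular mechanisms. \citet{Kumar2024} proved that a sparse network which robustly fits noisy data needs a wiring that carries much information about the data. That result concerns the finished network and leaves open the storage needed to find it.

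The closest lower bounds come from streaming algorithms. Finding an approximate null vector of a stream of Gaussian vectors takes nearly as much storage as the stream itself \citep{Dagan2019}, and space bounds are known for naming items absent from a stream \citep{Chakrabarti2022,Stoeckl2023}. Our learner must name absent \emph{pairs}. A pattern excludes about $k^2/2$ pairs but is described by $O(k\ln m)$ bits, so the pairs cannot be treated as independent items. We will see that this changes the exponent of the trade-off. We know of no earlier bound on synaptic capacity in terms of the storage of an arbitrary one-shot learner.

We first determine the trade-off, up to an additive constant in the capacity, for the inhibitory discriminator without omission errors and with $k=m^p$. The storage per final synapse is exponential in the capacity, and rewiring on a fixed budget yields a capacity of order $\ln\ln m$ in place of $\ln m$. We then show that, at loads up to a polylogarithmic factor above that of the Willshaw rule, the obstacle persists with omission errors, excitatory synapses and other thresholds.

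\section{Results}
Fix $0<p<1$ and let $k=m^p$ and $f=k/m$. We use the binomial scenario of \citet{Sacramento2012}. In each of the learned patterns $x^1,\dots,x^M$, and in a novel pattern $x'$, every neuron is active independently with probability $f$. We identify a pattern with its set of active neurons and denote its law by $Q$.

A network consists of a graph $G$ on the neurons with at most $L$ edges (the functional synapses), weights $w_e\in\{-1,1\}$ and a threshold $\Theta$. Let $G[x]$ be the set of edges with both ends in $x$. A cue $x$ is declared familiar if
\[
H(x)=-\sum_{e\in G[x]}w_e\le\Theta .
\]
The \emph{inhibitory discriminator} has all $w_e=-1$ and $\Theta=0$. It accepts $x$ exactly when $G[x]=\emptyset$, in which case we say that $x$ \emph{avoids} $G$.

A \emph{one-shot learner with $B$ bits} has states $s_t\in\{0,1\}^B$, updated by $s_t=\Phi_t(s_{t-1},x^t)$, and outputs a network $\Psi(s_M)$. The maps are arbitrary, and in particular need not be local. They and $s_0$ may depend on a random seed independent of the patterns. Everything retained about past patterns counts towards $B$, whether it is held in the wiring, in hidden synaptic variables or in a separate buffer.

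The commission error $p_{01}$ is the probability of accepting $x'$. The omission error $p_{10}$ is the probability of rejecting $x^t$ for a uniformly chosen $t$. We write
\[
\alpha=M/L,\qquad \lambda=Lf^2,\qquad \tau=Mf^2=\alpha\lambda .
\]
The synaptic capacity of \citet{Sacramento2012} is $\alpha$ times the mutual information of one decision. That factor depends only on the error rates and is close to one bit when they are small, so we work with $\alpha$. Throughout, $m$ is sufficiently large, and implied constants depend only on the parameters that are declared fixed.

\subsection{Synaptic capacity with bounded storage}
The trade-off is described by the increasing function
\[
\varphi(a)=a\,\ln m\,\ln\Big(1+\frac{a}{\ln m}\Big)\le a^2 .
\]

\begin{theorem}\label{thm:main}
Fix $p,\epsilon\in(0,1)$. For $R\ge1$, let $\alpha^*(R)$ be the supremum of $M/L$ over all $M$, $L$ and all one-shot learners of the inhibitory discriminator with $B\le RL$, $p_{10}=0$ and $p_{01}\le\epsilon$ (zero if there is none). Define $a_R$ by $\varphi(a_R)=R$. Then, uniformly in $R$,
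\begin{equation}\label{eq:main}
\alpha^*(R)=\frac{2\ln\min(a_R,k)}{\ln(1/\epsilon)}+O(1).
\end{equation}
\end{theorem}

Bounded storage therefore acts on \eqref{eq:SW} by replacing $k$ with an effective activity level $a_R$. There are three regimes.
\begin{itemize}
\item For $R\le\ln^2m$ the numerator is $\ln R+O(1)$.
\item For $\ln^2m\le R\le k\ln^2m$ it is $2\ln(R/\ln m)-2\ln\ln(\ee+R/\ln^2m)+O(1)$.
\item For larger $R$ it saturates at $2\ln k+O(1)$.
\end{itemize}
The Willshaw rule keeps one bit per pair of neurons, so its $R$ is of order $k^2$.

\subsection{Maximal pattern load}
To prove the upper bound we count how many pairs a state can certify as never having been coactive. Let $d(q\|q')$ be the relative entropy, in nats, between Bernoulli laws with means $q$ and $q'$. Put $\ell=\frac14\ln(1/f)$.

\begin{lemma}\label{lem:cert}
Let $1\le u\le\ell$, $t=\lceil u/f^2\rceil$ and $b\ge1$, and let $\mathcal A$ be a non-random family of at most $2^{b/f^2}$ graphs. With probability $1-o(1)$, uniformly in these choices, every $A\in\mathcal A$ that is avoided by all of $x^1,\dots,x^t$ satisfies
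\[
f^2|A|=O\Big(b+\frac{\ee^{-u}b^2}{u^2\ln^2m}\Big).
\]
\end{lemma}

\begin{proof}
Set $\Delta=\lfloor\ell/f\rfloor$ and $h=\lceil f^{-1/2}\rceil$. Call the $t$ patterns \emph{typical} if:
\begin{itemize}
\item[(a)] each neuron is active in at least $tf-1/(2f)$ of them, and each pair is coactive in at most $\ln^2m$;
\item[(b)] each set $N$ of at most $\Delta$ neurons is entirely silent in at most $t\,\ee^{-f|N|/2}$ of them;
\item[(c)] between any two disjoint sets of $h$ neurons, at most $6\ee^{-u}h^2$ pairs are never coactive.
\end{itemize}
We first check that these hold with probability $1-o(1)$. Property (a) follows from Chernoff bounds.

For (b), let $y=f|N|\in(0,\ell]$. The failure probability for $N$ is at most $\exp(-t\,d(\ee^{-y/2}\|\ee^{-y}))$. The ratio of this divergence to $y\ee^{-y}$ is positive and continuous. It tends to $(1-\ln2)/2$ at zero and to infinity at infinity, so it is bounded below. The exponent is therefore $\Omega(f^{-3/4}|N|)$, which permits a union bound over the at most $m^{|N|}$ sets of each size.

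For (c), condition on the activity of the first set, and suppose that it satisfies (a). Each of its neurons $i$ is then the only active member of that set in at least $tf-1/(2f)-h\ln^2m\ge(u-1)/f$ patterns. For $j$ in the second set, consider the event that $j$ is silent in all these patterns. These $h^2$ events are independent, and each has probability at most $\ee^{1-u}$. More than $6\ee^{-u}h^2$ of them occur with probability at most $\exp(-\ee^{1-u}h^2/3)$. This is $o(m^{-2h})$, because $\ee^{-u}h\ge f^{-1/4}$.

Now fix a graph $A$ and define
\[
S(A)=\sum_j\min(\deg_A j,\Delta).
\]
Choose $\min(\deg_Aj,\Delta)$ neighbours of each neuron $j$. By considering a random bipartition, we find a partition $V_1\cup V_2$ of the neurons with $\sum_{j\in V_2}|N_j|\ge S(A)/4$, where $N_j$ is the set of chosen neighbours of $j$ in $V_1$.

Condition on all activity in $V_1$ and on the number of activations of each $j\in V_2$. Suppose that these data are compatible with (a) and (b). The sets of activation times of the neurons in $V_2$ are independent and uniform given their sizes, which are at least $tf/2$. For $A$ to be avoided, each $j$ must fire only when $N_j$ is silent. Hence
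\[
\Prob(\text{typical, and $A$ avoided})\le\prod_{j\in V_2}\big(\ee^{-f|N_j|/2}\big)^{tf/2}\le\ee^{-uS(A)/16}.
\]
By a union bound, with probability $1-o(1)$ the patterns are typical and every avoided $A\in\mathcal A$ has $S(A)\le16b/(uf^2)$.

At most $S(A)$ edges have an end of degree less than $\Delta$. The others are never-coactive pairs within a set of $n\le S(A)/\Delta$ neurons. If $n\ge2h$, averaging (c) over subsets shows that there are at most $3\ee^{-u}n^2$ such pairs. Thus $|A|\le S(A)+2h^2+3\ee^{-u}(S(A)/\Delta)^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Write $a=a_R\ge1$. We will show that
\begin{equation}\label{eq:load}
\tau\le2\ln\min(a,k)+2\ln(1+\lambda)+O(1).
\end{equation}
Since $p_{10}=0$, no edge of $G$ is ever coactive during learning. Therefore $1-\epsilon\le f^2\E|G|\le k^2\ee^{-\tau}$, which settles the case $a\ge k$.

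For $a<k$, put
\[
v=\ln(1+a/\ln m)\le\ln m,\qquad u=\max\big(1,(1-p)v/4\big)\le\ell,\qquad t=\lceil u/f^2\rceil .
\]
If $M<t$ then $\tau\le u$ and \eqref{eq:load} holds. Assume that $M\ge t$.

Every sequence of patterns has positive probability. So for almost every seed the learner makes no omission on any sequence. Fix such a seed. As in lower bounds for finding missing items \citep{Stoeckl2023}, associate with each state $s$ at time $t$ the union $A(s)$ of all graphs that can be output from it. The patterns $x^1,\dots,x^t$ must avoid $A(s_t)$, and Lemma~\ref{lem:cert} applies to the family of all $A(s)$ with $b=R(1+\lambda)$.

Each edge of $G$ belongs to $A(s_t)$ and must also escape the remaining $M-t$ patterns. A given edge does so with probability $O(\ee^{u-\tau})$, independently of $s_t$. Bounding the probability that $x'$ contains such an edge, and averaging over seeds, we get
\[
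1-\epsilon\le o(1)+O\Big((1+\lambda)^2\,\ee^{-\tau}\Big(\ee^uR+\frac{R^2}{u^2\ln^2m}\Big)\Big).
\]
Here $R=av\ln m$, so $R^2/(u^2\ln^2m)=O(a^2)$. The inequality $\ln(1+y)\le y/\sqrt{1+y}$ at $y=a/\ln m$ gives $\ee^uR\le\ee^{1+v/4}R\le\ee a^2$. This proves \eqref{eq:load}.

Harris's inequality states that, under a product measure, two functions that are monotone in the same direction are non-negatively correlated \citep{Alon2016}. It gives $\epsilon\ge p_{01}\ge(1-f^2)^L$, and hence $\lambda\ge(1-f^2)\ln(1/\epsilon)$. Dividing \eqref{eq:load} by $\lambda$ completes the proof, since $f^2\ln k\to0$.
\end{proof}

\subsection{An optimal two-stage learner}\label{sec:learner}
The bound is attained by a Willshaw network on a subpopulation of the neurons. The learner first records patterns and only later converts them into synapses.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
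Let $a_0\le a\le k$, where $a_0$ is a large constant. Take a fixed set of $m'=\lfloor a/f\rfloor$ neurons, and put
\[
n=\binom{m'}2,\quad \lambda_0=\ln\frac1\epsilon+\frac1{\ln a},\quad L=\Big\lceil\frac{\lambda_0}{f^2}\Big\rceil,\quad M=\Big\lfloor\frac1{f^2}\ln\frac{a^2}{8\lambda_0}\Big\rfloor .
\]
Then $M/L=2\ln a/\ln(1/\epsilon)+O(1)$. A pair in the subpopulation \emph{survives} until it is first coactive. The learner outputs $L$ pairs that survive all $M$ patterns. If there are too few, or if its storage overflows, it outputs the empty graph. In every case $p_{10}=0$.

A pair survives $t\le M$ patterns with probability $q_t=(1-f^2)^t$, and $nq_M=(4+o(1))L$. Disjoint pairs survive independently. Two pairs sharing a neuron both survive with probability $(1-2f^2+f^3)^t=q_t^2(1+O(Mf^3))$. By Chebyshev's inequality, the number of survivors at a given time $t$ lies between $nq_t/2$ and $2nq_t$, except with probability $O(f\ln m)$.

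\emph{Storage.} If $a\le2\ln m$, keep one bit per pair. This takes $O(La^2)=O(L\varphi(a))$ bits.

Otherwise let $v=\ln(1+a/\ln m)>1$ and $t_0=\lceil v/f^2\rceil\le M$. Recall that a set of size $N$ has at most $(\ee/\beta)^{\beta N}$ subsets of size at most $\beta N$, for $\beta\le1$. Up to time $t_0$, record the patterns restricted to the subpopulation, allowing for $2ft_0m'$ activations in all. This takes $O(t_0a\ln m)=O(L\varphi(a))$ bits. Then replace the record by the set of survivors, allowing for $2n\ee^{-v}$ of them, and prune this set as further patterns arrive. Since $\ee^{-v}\le(\ln m)/a$, this takes $O(nv\ee^{-v})=O(L\varphi(a))$ bits. An overflow in either stage has probability $O(f\ln m)$.

\emph{Commission error.} Suppose that $G$ has $L$ edges and $W$ unordered pairs of adjacent edges. Janson's inequality \citep{Alon2016} bounds the probability that $x'$ avoids $G$ by $\exp(-Lf^2+Wf^3)$. This probability is therefore at most $\ee^{-\lambda_0}+O(Wf^3)$. Counting adjacent pairs among all survivors gives $f^3\E W=O(f^3m'^3q_M^2)=O(1/a)$. Consequently
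\[
p_{01}\le\epsilon\,\ee^{-1/\ln a}+O(1/a+f\ln m)\le\epsilon
\]
for large $a_0$ and $m$.

The learner uses at most $CL\varphi(a)$ bits for some constant $C\ge1$. Given $R$, choose $a=\min(a_R,k)/C$, so that $C\varphi(a)\le\varphi(Ca)\le R$. If this $a$ is less than $a_0$, the lower bound in \eqref{eq:main} is trivial.
\end{proof}

\subsection{Fixed synaptic budget and full capacity}
We can now answer the questions of the introduction.

\begin{corollary}
Consider one-shot learners of the inhibitory discriminator with $p_{10}=0$ and $p_{01}\le\epsilon$, for fixed $p$ and $\epsilon$.
\begin{itemize}
\item[(i)] If the learner's state at every time is just a graph with at most $L$ edges, the best attainable $\alpha$ is $\ln\ln m/\ln(1/\epsilon)+O(1)$.
\item[(ii)] If $\alpha\ge2\ln k/\ln(1/\epsilon)-c$ for a fixed $c$, then $B=\Omega(Mk\ln m)$. This is a constant fraction of the entropy of $(x^1,\dots,x^M)$.
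\end{itemize}
\end{corollary}

\begin{proof}
(i) There are at most $m^{2L}$ states, so Theorem~\ref{thm:main} applies with $R=O(\ln m)$, for which $a_R=O(\sqrt{\ln m})$. Conversely, the learner of section~\ref{sec:learner} has $L=O(f^{-2})$, so there are at least $(\binom m2/L)^L=2^{\Omega(L\ln m)}$ graphs with $L$ edges. Take $a$ to be a small multiple of $\sqrt{\ln m}$. The intermediate states can then be encoded as graphs, and the last update writes the output network.

(ii) Theorem~\ref{thm:main} with $R=\max(1,B/L)$ gives $a_R=\Omega(k)$, so $B=\Omega(Lk\ln^2m)$. It also gives $M=O(L\ln m)$. Finally, each pattern has entropy $\Theta(k\ln m)$.
\end{proof}

\subsection{Omission errors and general discriminators}
The proof above relies on a synapse being a certificate that its neurons were never coactive. This fails as soon as omissions, excitatory synapses or other thresholds are allowed. The next result covers all three.

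\begin{theorem}\label{thm:general}
Fix $p\in(0,1)$, $\gamma>0$, $\epsilon>0$ and $\delta\ge0$ with $\epsilon+\delta<1$. There is a constant $C$ such that, for all large $m$ and all $R\ge1$, every one-shot learner with $B\le RL$, $p_{10}\le\delta$ and $p_{01}\le\epsilon$ satisfies
\begin{equation}\label{eq:general}
\alpha\,d(1-\delta\|\epsilon)\le(2+\gamma)\ln R+C\ln(\tau+\ln m).
\end{equation}
The learner may choose the graph, the signs and the threshold freely. If it uses the inhibitory discriminator, then necessarily $\tau=O(\ln m)$.
\end{theorem}

The Willshaw rule operates at $\tau\approx2\ln k$. Whenever $\tau\le(\ln m)^{O(1)}$, the last term in \eqref{eq:general} is $O(\ln\ln m)$. At such loads, a network whose state consists of its wiring and polylogarithmically many hidden bits per synapse, and whose overgrowth is at most polylogarithmic, has $\alpha=O(\ln\ln m)$. A capacity of order $\ln m$ requires $R=m^{\Omega(1)}$. The coefficient $2$ is optimal: for $\delta=0$, Theorem~\ref{thm:main} attains it whenever $R\le k$ and $\ln R/\ln\ln m\to\infty$.

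The proof is given in appendix~\ref{apx}. Its idea is to follow the conditional probability that a pair will end up as a synapse, and to call the synapse born when this probability becomes appreciable. We show that a synapse responds to patterns shown well before its birth essentially as it would to novel ones. It is useful for later patterns only through its selection from a short list of candidates, and the length of that list bounds the capacity.

\section{Discussion}
The familiarity task is cheap in itself. A Bloom filter solves it in one pass with $O(M)$ bits \citep{Bloom1970}. What is expensive is to finish with a small network read out by an energy threshold. In the setting of Theorem~\ref{thm:main}, storing $\alpha$ patterns per synapse takes $\Omega(\epsilon^{-\alpha/2})$ bits per synapse during learning, once $\alpha$ exceeds a constant. At the capacity \eqref{eq:SW}, learning to recognise the patterns takes the same order of storage as recording them.

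Below $R\approx\ln^2m$, plain overgrowth and pruning of a fixed set of candidate synapses, at one bit each, is optimal. Above it, the optimum is reached by buffering episodes before converting them into synapses. This resembles the division between fast episodic storage and slow consolidation of \citet{McClelland1995}. We make no biological claim for the encodings, least of all for the one that uses the wiring as a general-purpose store. The impossibility results do not depend on such questions, since they allow arbitrary computation.

Our results are asymptotic, and we have not estimated the constants, which will matter at realistic sizes. With omission errors we have not shown that the factor $d(1-\delta\|\epsilon)$ is optimal. For general thresholds, \eqref{eq:general} loses its force at loads polynomially larger than $m^2/k^2$. That regime, real-valued final weights and repeated presentations remain open.

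\appendix
\section{Derivation of the bound for general discriminators}\label{apx}
Entropies, denoted by $\Ent$, are in nats. Let $F_t$ consist of the seed and $x^1,\dots,x^t$. Unless it is a summation index, $t$ is uniform on $\{1,\dots,M\}$ and expectations include this choice. We use the chain rule, data processing, Pinsker's inequality $\|\mu-\mu'\|_{\rm TV}^2\le D(\mu\|\mu')/2$, and the variational inequality
\begin{equation}\label{eq:var}
\E_\mu\psi\le D(\mu\|\mu')+\ln\E_{\mu'}\ee^{\psi}.
\end{equation}

\subsection{An information inequality and first reductions}
The following is a sequential form of the standard space bound for membership testing \citep{Carter1978,Guo2026}.

\begin{lemma}\label{lem:info}
Let $Y$ be a discrete, possibly randomised, function of $F_M$. Suppose that a randomised test determined by $(t,Y,F_{t-1})$ accepts $x^t$ with probability $q$ and $x'$ with probability $q'$. Then $M\,d(q\|q')\le\Ent(Y)$.
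\end{lemma}

\begin{proof}
Since $x^t$ is independent of $F_{t-1}$,
\[
\Ent(Y)\ge\sum_tI(x^t;Y\mid F_{t-1})=\sum_tI(x^t;Y,F_{t-1}).
\]
Apply data processing to each term, and then the joint convexity of $d$.
\end{proof}

We begin with the last assertion of Theorem~\ref{thm:general}. Let $\kappa$ be a large constant and $n=\lceil\kappa/f\rceil$. Call a neuron heavy if its degree in $G$ is at least $n$, and choose $n$ edges at each heavy neuron. Among at most $n$ heavy neurons, the probability that one is active in $x'$ while none of its chosen edges is active is at most $(\kappa+1)\ee^{-\kappa}$. Define $G'\subseteq G$ as follows.
\begin{itemize}
\item If there are $n$ heavy neurons, keep the chosen edges of $n$ of them. Then $x'$ avoids $G'$ with probability at most $(\kappa+2)\ee^{-\kappa}$.
\item Otherwise, if $n^2$ edges have no heavy end, keep $n^2$ of these. By Chebyshev's inequality, $x'$ avoids $G'$ with probability at most $(1+2\kappa)/\kappa^2$.
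\item Otherwise keep all chosen edges and all edges with no heavy end.
\end{itemize}
In each case $|G'|\le2n^2$. For the inhibitory discriminator, passing to $G'$ does not increase $p_{10}$, and it increases $p_{01}$ by $O(1/\kappa)$. Lemma~\ref{lem:info} with $Y=G'$ gives $M=O(f^{-2}\ln m)$, as claimed.

We turn to \eqref{eq:general}. Put $d_0=d(1-\delta\|\epsilon)$ and $\Lambda=\tau+\ln m$. We may take $\Theta$ to be an integer in $[-L-1,L]$. Lemma~\ref{lem:info} with $Y$ the whole network gives $\alpha d_0\le2\ln m+O(1)$. By enlarging $C$ we may therefore assume that
\begin{equation}\label{eq:reduce}
R\le m,\qquad \Lambda\le f^{-1/20},\qquad \alpha\ge C_1\ln\Lambda,
\end{equation}
where $C_1\ge1$ is a constant to be chosen last. No implied constant below depends on $C_1$. In particular $L\le M\le m^3$ and $\lambda\le\Lambda$.

The expected maximum of $N$ binomial variables with means at most $\mu$ is at most $2\mu+\ln N$, whatever their dependence. This follows from their exponential moments. Apply it to the activation counts of all neurons and all pairs. For any multiset $\Pi$ of at most $N$ pairs determined by $G$, we get
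\begin{equation}\label{eq:pairs}
\E\sum_{\{i,j\}\in\Pi}(f+x_i)(f+x_j)=O(N\Lambda/M)
\end{equation}
when $x=x^t$. The same bound is immediate for $x=x'$. We write $\omega(\Pi,x)$ for the sum in \eqref{eq:pairs}, so that $\E\,\omega(G,x)=O(\Lambda)$.

\subsection{Candidate synapses}
Let $Z=\{i:\deg_Gi\ge1/(f\Lambda^3)\}$. Since $|Z|\le2Lf\Lambda^3$, we have $\Ent(Z)=O(L)$.

At \emph{resolution} $T$, divide the times into at most $T$ blocks according to the value of $\lceil tT/M\rceil$. Each block contains at most $\lceil M/T\rceil$ times. Set
\[
r=\lceil RT\Lambda^4\rceil,\qquad \eta=\frac1{r\Lambda^3},\qquad K=r^2\Lambda^{12}.
\]
For a block with last time $\bar t$, define
\begin{gather*}
\pi_e=\Prob(e\in G\mid\text{seed},s_{\bar t},Z),\qquad U=\Big\{i:\sum_j\pi_{\{i,j\}}\ge\eta/f\Big\},\\
A=\{e:\pi_e\ge1/K\text{ or }e\subseteq U\}.
\end{gather*}
Then $Z\subseteq U$. Since $\sum_e\pi_e\le L$, we have $|U|\le2Lf/\eta$, and so
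\begin{equation}\label{eq:sizes}
f|U|\le2r\Lambda^4,\qquad |A|\le KL+2L\lambda/\eta^2\le2KL .
\end{equation}

An edge of $G$ is \emph{born} in the first block whose set $A$ contains it. Such a block exists because $s_M$ determines $G$. At time $t$ the edge is \emph{early}, \emph{current} or \emph{late} according to whether its birth block precedes, contains or follows $t$.

The \emph{slot} of an edge is its birth block together with its lexicographic rank in that block's set $A$. There are at most $2TKL$ slots, so the set of slots used by $G$ has entropy at most $L\ln(2\ee TK)$. The slots, $Z$ and $F_{t-1}$ together determine the edges that are early at time $t$.

\subsection{Late synapses act as noise}
Let $\bar t$, $\pi$, $U$ and $A$ refer to the block containing $t$. Call $c=(x^{\bar t+1},\dots,x^M)$ the \emph{continuation}, and put $\sigma=(t,F_{t-1},s_{\bar t},Z)$. The pair $(\sigma,c)$ determines the network and all birth blocks at resolution $T$. It also determines those at any resolution dividing $T$, since the blocks are then nested. For $e\notin A$, let $e^\circ=e\setminus U\neq\emptyset$ and
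\[
\rho_e(x)=f^{|e^\circ|}\,\mathbf 1_{[e\cap U\subseteq x]}.
\]
If $e=\{i,j\}$ and $i\notin U$, then $\rho_e\le f$ and $\rho_e\le f(f+x_j)$.

\begin{lemma}\label{lem:late}
Let $x$ be $x^t$ or $x'$. Replace the indicators $\mathbf 1_{[e\subseteq x]}$ of the late edges by conditionally independent Bernoulli variables with means $\rho_e(x)$. This changes the law of $(\sigma,c,x\cap U,G[x])$ by $O(\Lambda^{-2})$ in total variation, uniformly in $T$.
\end{lemma}

\begin{proof}
The continuation is independent of $F_{\bar t}$, and $Z$ is a function of the seed, $s_{\bar t}$ and $c$. So, given $\sigma$, the pattern $x$ is independent of $c$, and $\Prob(e\in G\mid\sigma)=\pi_e$. Also, the conditional law $\mu$ of $x$ given $\sigma$ does not depend on $Z$.

The quantities $I(x^t;s_{\bar t}\mid F_{t-1})$ sum to at most $B$ over a block. Hence $\E D(\mu\|Q)\le TB/M\le RT$. (For $x=x'$ we have $\mu=Q$.) By \eqref{eq:var} and \eqref{eq:sizes},
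\begin{equation}\label{eq:xU}
\E|x\cap U|\le RT+(\ee-1)\,\E f|U|=O(r\Lambda^4).
\end{equation}

\emph{Step 1: rerunning the future.} This step adapts the conditioning argument of correlation rounding \citep{Raghavendra2012}. Given $\sigma$, draw $r$ independent continuations, independently of $x$, with graphs $G_1,\dots,G_r$. Define
\[
O_\nu(x)=(x\cap U,G_1[x],\dots,G_\nu[x]).
\]
Fix $\sigma$ and the continuations, and compare the laws of $O_\nu$ given $O_{\nu-1}$ under $\mu$ and under $Q$. By the chain rule, these conditional relative entropies sum to at most $D(\mu\|Q)$. So for some non-random $\nu\in\{1,\dots,r\}$ the $\nu$-th term has expectation at most $RT/r\le\Lambda^{-4}$.

Draw $y$ from $Q$ conditioned on $O_{\nu-1}(y)=O_{\nu-1}(x)$. From now on, let $c$ and $G$ denote the $\nu$-th continuation and graph; the triple $(\sigma,c,x)$ has its original law. By Pinsker's inequality, the laws of $(\sigma,c,x\cap U,G[x])$ and $(\sigma,c,y\cap U,G[y])$ are within $\Lambda^{-2}$. The replacement in the lemma is a Markov kernel, so it suffices to prove the assertion for $y$.

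\emph{Step 2: the conditional law of $y$.} Let $\Gamma=G_1\cup\dots\cup G_{\nu-1}$. Let $P$ be the set of ends, outside $U$, of the edges in $\Gamma[x]$, and put $X=(x\cap U)\cup P\subseteq x$. Condition on everything except $y$. Then $y=X\cup z$, where $z$ is a Bernoulli($f$) subset of the neurons outside $U\cup P$, conditioned on the decreasing event $\Gamma[X\cup z]=\Gamma[X]$.

Write $\xi_e=\mathbf 1_{[e\subseteq y]}$. If $\rho_e=0$ then $\xi_e=0$, so we consider only edges $e\in G\setminus A$ with $\rho_e>0$. Call $e$ \emph{blocked} if $e\in\Gamma$, or if some $i\in e^\circ$ has a $(\Gamma\cup G)$-neighbour in $y\setminus e$. This event depends only on $y$ outside $e^\circ$, and it always occurs if $e$ meets $P$.

If $e$ is not blocked, the coordinates in $e^\circ$ affect neither the conditioning event nor the activity of any other edge of $G$. In that case $\xi_e$ has mean $\rho_e$ given $y$ outside $e^\circ$. So, for every function $\psi$ of the other edges' activities with $|\psi|\le1$,
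\[
|\E(\xi_e-\rho_e)\psi|\le\E(\xi_e+\rho_e)\mathbf 1_{[e\text{ blocked}]}.
\]
Reveal the edges that are not late, and then couple the late edges to independent variables one at a time. The conditional total variation distance is at most $\min(1,\beta)$, where
\[
\beta=\sum_e\E(\xi_e+\rho_e)\mathbf 1_{[e\text{ blocked}]}.
\]
The summands are increasing in $z$. By Harris's inequality we may therefore evaluate $\beta$ with $z$ unconditioned, and we do so.

\emph{Step 3: counting blocked edges.} Let $V=\omega(\Gamma,x)$, and let $N$ be the set of neurons outside $U$ with a $\Gamma$-neighbour in $X\cup z$. Then
\[
|P|\le2V,\qquad f\,\E_z|N|\le2V,\qquad\sum_{e\in\Gamma\setminus A}\rho_e\le V.
\]
By \eqref{eq:pairs} and \eqref{eq:xU}, $\E V=O(r\Lambda)$ and $\E|X|=O(r\Lambda^4)$.

Given $\sigma$, the graph $G$ is independent of $(x,\Gamma)$. It contains each pair outside $A$ with probability at most $1/K$, and each neuron outside $U$ has expected degree at most $\eta/f$. We split $\beta$ into five parts and average the first four over $G$.
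\begin{enumerate}
\item Edges inside $X$ contribute at most $|X|^2/K$.
\item Other edges meeting $P$ have their second end outside $U\cup P$. They contribute at most $2f|P|\eta/f\le4\eta V$.
\end{enumerate}
For each remaining edge, $\xi_e$ has mean $\rho_e$ and is independent of blocking. Its contribution is $2\rho_e\Prob(e\text{ blocked})$, and there are three possible causes.
\begin{enumerate}\setcounter{enumi}{2}
\item The edge lies in $\Gamma$. This contributes at most $2V/K$.
\item The set $e^\circ$ meets $N$. For $i\notin U$, the sum of $\pi_e\rho_e$ over pairs $e\notin A$ containing $i$ is at most $f\eta+f|X|/K$. This contributes at most $4V(\eta+|X|/K)$.
\item Some $i\in e^\circ$ has a further $G$-neighbour $j'$ in $y$. Since $\Prob(j'\in y)\le f+x_{j'}$ and $Z\subseteq U$, this contributes at most
\[
\beta_5=2f\sum_{i\notin Z}\ \sum_{j\ne j'}(f+x_j)(f+x_{j'}),
\]
where $j,j'$ range over the $G$-neighbours of $i$. There are at most $2L/(f\Lambda^3)$ terms, so \eqref{eq:pairs} gives $\E\beta_5=O(\Lambda^{-2})$.
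\end{enumerate}
The first four bounds total at most $(|X|+2V)^2/K+10\eta V$. Using the concavity of $\min(1,\cdot)$ and the inequality $\min(1,s^2)\le s$ for $s\ge0$, we conclude that
\[
\E\min(1,\beta)\le\frac{\E(|X|+2V)}{\sqrt K}+10\eta\,\E V+\E\beta_5=O(\Lambda^{-2}).\qedhere
\]
\end{proof}

\subsection{Current synapses are rarely active}
Fix $g\in(0,(1-p)/4]$ with $(1+g)(2+3g)\le2+\gamma$. Put
\[
T_0=\lceil R^g\Lambda^3\rceil,\qquad T_{n+1}=T_n^2,
\]
and let $J$ be the least index with $T_J\ge M$. By \eqref{eq:reduce}, $T_0\le f^{-1/2}$ and $J=O(\ln\ln m)$.

\begin{lemma}\label{lem:current}
Each of $x^t$ and $x'$ contains an edge that is current at time $t$ and resolution $T_0$ with probability $O(\zeta)$, where $\zeta=(J+1)(1/\alpha+\Lambda^{-2})$.
\end{lemma}

\begin{proof}
For $x'$ the probability is at most $\lambda\lceil M/T_0\rceil/M\le\Lambda/T_0+f^2=O(\Lambda^{-2})$.

Consider $x^t$. An edge that is current at $T_0$ is either current at $T_J$, or there is an $n<J$ such that it is current at $T_n$ and early or late at $T_{n+1}$. At resolution $T_J$ each edge is current at a single time, so the first case has probability at most $L/M=1/\alpha$. Now fix $n<J$. The blocks at resolution $T_n$ contain at most $2M/T_n$ times.

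\emph{Edges current at $T_n$ and late at $T_{n+1}$.} By Lemma~\ref{lem:late} at resolution $T_{n+1}$, the probability that one of them is active is at most $O(\Lambda^{-2})$ plus the expected sum of their $\rho_e(x^t)$. We have $\rho_e(x^t)\le f^2+f|e\cap x^t|$. Sum this over the birth block of $e$ at resolution $T_n$, and bound the activation counts by their maximum over neurons and blocks. The expected sum is at most
\[
\frac LM\Big(\frac{2\tau}{T_n}+2f\Big(\frac{4fM}{T_n}+\ln(mT_n)\Big)\Big)=O(1/\alpha).
\]

\emph{Edges current at $T_n$ and early at $T_{n+1}$.} Let $Y$ record $Z$, the slots used at resolution $T_{n+1}$, and for each slot the birth block of its edge at resolution $T_n$. Since $T_n\ge R^g\Lambda^3$, we have $\Ent(Y)=O(L\ln T_n)$. The edges in question are determined by $(t,Y,F_{t-1})$. Apply Lemma~\ref{lem:info} to the test that accepts a pattern if it contains one of them. Here $q'\le2\lambda/T_n$. With $\theta=\sqrt{T_n}\ge\tau$, inequality \eqref{eq:var} gives $q\ln\theta\le d(q\|q')+\theta q'$. Hence
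\[
Mq\ln\theta\le\Ent(Y)+2L\tau/\theta=O(L\ln T_n),
\]
and $q=O(1/\alpha)$. Summing over $n$ proves the lemma.
\end{proof}

\subsection{A short description of the discriminator}
We work at resolution $T_0$. Form a sample $G^*$ by keeping each edge of $G$ independently with probability $\sqrt f$. Let $Y$ record:
\begin{itemize}
\item the set $Z$, the threshold $\Theta$, and the slots used by $G$ with their signs;
\item for each edge of $G^*$, its ends, its sign, its birth block, and its intersection with the set $U$ of every block.
\end{itemize}
The second item has entropy at most $\ln(L+1)+O(\sqrt fL(T_0+\ln m))=O(L)$. Therefore
\begin{equation}\label{eq:ent}
\Ent(Y)\le L\big(\ln(T_0K)+O(1)\big)=L\big((2+3g)\ln R+O(\ln\Lambda)\big).
\end{equation}

Define a test on a pattern $x$ at time $t$ as follows. Compute the energy of the early edges exactly, and ignore the current edges. For each sign, replace the number of active late edges of that sign by an independent Poisson variable with mean $f^{-1/2}\sum\rho_e(x)$, the sum being over the late edges of $G^*$ with that sign. Compare the resulting energy with $\Theta$. This test is determined by $(t,Y,F_{t-1})$.

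We claim that its acceptance probabilities on $x^t$ and on $x'$ are within $O(\zeta)$ of those of the network. Ignoring the current edges costs $O(\zeta)$, by Lemma~\ref{lem:current}. Making the late edges independent costs $O(\Lambda^{-2})$, by Lemma~\ref{lem:late}. A sum of independent Bernoulli variables with means $\rho_e$ is within $\sum\rho_e^2$, in total variation, of the Poisson law with the same mean \citep{LeCam1960}. Here $\sum\rho_e^2\le f\omega(G,x)$. Finally, the sample estimates each Poisson mean without bias and with variance at most $f^{-1/2}\sum\rho_e^2\le f^{1/2}\omega(G,x)$, and the distance between two Poisson laws is at most the difference of their means. The last two steps thus cost $O(f\Lambda+f^{1/4}\Lambda^{1/2})$, which is $O(\Lambda^{-2})$ by \eqref{eq:reduce}. This proves the claim.

So the test has $q\ge1-\delta-O(\zeta)$ and $q'\le\epsilon+O(\zeta)$. By \eqref{eq:reduce}, $\zeta=O(1/C_1)+o(1)$. For large $C_1$ and $m$ we therefore have $d(q\|q')\ge d_0/(1+g)$. Lemma~\ref{lem:info} and \eqref{eq:ent} now give
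\[
\alpha d_0\le(1+g)(2+3g)\ln R+O(\ln\Lambda),
\]
which proves Theorem~\ref{thm:general}.\qed

\end{document}
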